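\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\frakF}{\mathfrak{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\vspace{0.75em}\noindent\textbf{#1}}
\newcommand{\pt}[1]{\vspace{0.7em}\noindent$\bullet$ \textbf{#1}}

\begin{document}

\begin{center}
{\Large\bfseries A Logarithmic Law for Latent Evolution Operators:\\
Optimal Latent Dimension for Forecasting Dissipative PDEs}

\vspace{1em}
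Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Latent-space surrogates for time-dependent partial differential equations (PDEs) encode a state by $k$ numbers and forecast from these numbers. Their theory usually assumes that all solutions lie on a finite-dimensional manifold. General transient states do not, and an instability can amplify whatever the encoder has discarded. The latent dimension may therefore have to grow with the forecast horizon.

We determine how fast. For dissipative semilinear parabolic equations in $d$ space dimensions, including the 2D Navier--Stokes equations, latent dimension $O\big((\log\frac1\eps)^{d/2}+\log T\big)$ suffices to forecast every state of a compact absorbing set with error $\eps$ at all horizons in $[1,T]$. No manifold or spectral gap is assumed. A smooth reaction--diffusion--advection system shows that this order is optimal. We also determine the price of latent consistency. A one-step consistency defect $\eta$ costs order $\log\log\frac1\eta$ coordinates in the worst case, and defect zero can be impossible in every finite dimension.

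These rates require the encoder to receive the physical parameters. For unstable Kolmogorov flow, an encoder that is not given the Reynolds number needs at least order $T/\log T$ coordinates, whereas $O(\log T)$ suffice when it is given.
\end{abstract}

\section{Introduction}

Reduced-order models replace repeated solution of a parametric evolution equation
\begin{equation}
\partial_t u+Au=f(u,\zeta)
\label{eq:pde}
\end{equation}
by computations with a few latent variables. Here $A$ is a diffusion operator, $f$ contains transport, reaction and forcing, and $\zeta$ is a vector of physical parameters. In control and data assimilation the forecast must start from whichever state the system currently occupies, and this \emph{anchor state} need not lie on an attractor.

Our objective is to find how many latent variables such a forecast needs, as a function of its accuracy and its horizon.

\head{From solution manifolds to latent evolution operators.}
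\citet{rafiq} introduced the Latent Evolution Operator (LEO), which encodes an anchor state, advances the code by a prescribed horizon, and decodes the result. Assuming that all solutions lie on a compact manifold, they prove that the evolution operator factors exactly in this way, with a latent dimension independent of the horizon. Their factorization is also \emph{consistent}: the propagated code equals the code of the true future state. Their experiments, however, show a trade-off between consistency and accuracy. Related bounds in terms of the dimension of the solution set appear in \citet{franco} and \citet{ballini}. Infinite-dimensional sets are treated by the theory of nonlinear widths \citep{devore,cohen}. For a linear upwind scheme, \citet{polemitis} compute the dimension needed for exact coarse prediction, which grows linearly with the horizon until the grid is exhausted.

\head{Finite-dimensional reduction of dissipative PDEs.}
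The usual justification of a manifold hypothesis is the existence of an inertial manifold \citep{fst}. The neural operator of \citet{xie} is built on such a manifold, with a continuous asymptotic phase, and retains a function-valued variable for transients. Inertial manifolds can fail to exist \citep{ekz,kz}. Finite-dimensional attractors exist much more generally \citep{efnt} and embed in Euclidean space \citep{hunt}, but an embedding of the attractor does not forecast states outside it.

For those states, errors can grow like $e^{CT}$ by time $T$. Resolving an analytic anchor state to this precision takes a number of Fourier modes that is a power of $T$. Recording determining modes at equally spaced times, as in \citet{hayden}, takes order $T$ numbers. Mean dimension \citep{lw} measures linear growth of the number of continuous coordinates and does not distinguish slower rates. We are not aware of an earlier logarithmic bound for this problem, or of an earlier sharp rate.

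\head{Bridging the gap: checkpoints at geometric times.}
Dissipation acts during the forecast as well as before it. After time $t$, the set of solutions looks finite-dimensional down to the scale $e^{-Ct}$, for any fixed $C$. A bounded number of coordinates therefore fixes the state at time $t$ accurately enough to last until time $2t$. Each doubling of the horizon costs a bounded number of new coordinates. We show that this cost cannot be avoided in general.

\head{Contributions.}
There are three main results.

First, we determine the worst-case latent dimension up to constant factors, jointly in the accuracy, the anchor time and the range of horizons (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound uses a $1$-Lipschitz encoder. The lower bound holds for all continuous encoders, with arbitrary propagators and decoders.

Second, we determine the worst-case trade-off between consistency and dimension (Theorem~\ref{thm:con}). The consistency defect can decrease doubly exponentially with the dimension, and in general no faster. In particular, a PDE with a finite-dimensional attractor may have no exactly consistent finite-dimensional model, even with approximate reconstruction.

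Third, for the Navier--Stokes equations with Kolmogorov forcing, we prove that giving the Reynolds number to the encoder reduces the required dimension from at least order $T/\log T$ to at most order $\log T$ (Theorem~\ref{thm:blind}).

\section{Methodology}

\subsection{Problem setup}

Let $H$ be a real separable Hilbert space, let $\zeta\in\RR^p$, and let $\frakF_\tau(u,\zeta)$ be the solution of \eqref{eq:pde} at time $\tau$ with initial state $u$. We write
\[
w=(u,\zeta)\in H\times\RR^p,\qquad S_\tau w=(\frakF_\tau(u,\zeta),\zeta).
\]
We replace the manifold hypothesis by a quantitative form of the classical squeezing property \citep{efnt}.

\begin{assumption}\label{ass}
The maps $S_\tau$ form a continuous semiflow on a compact set $\cX\subset H\times\RR^p$. There are $d\ge1$, $L\ge2$ and $h_0\in(0,1]$ with the following property. For every $h\in(0,h_0]$ there is an orthogonal projection $Q_h$ of rank at most $Lh^{-d/2}$ such that, for all $w,w'\in\cX$,
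\[
\|S_hw-S_hw'\|\le L\|w-w'\|,\qquad
\|(I-Q_h)(S_hw-S_hw')\|\le\tfrac14\|w-w'\|.
\]
\end{assumption}

Lemma~\ref{lem:pde} in Appendix~\ref{app:pre} verifies this assumption for semilinear parabolic equations under a standard Lipschitz condition. For second-order equations, $d$ is the space dimension. A typical $\cX$ is an infinite-dimensional absorbing set. Throughout, $C$ and $c$ denote positive constants that depend only on the system and may change from line to line.

The possible anchor states at time $t_a\ge0$ form the set $S_{t_a}\cX$. It contains all later states, and for $t_a=0$ it is all of $\cX$. Fix horizons $0\le\tau_{\min}\le\tau_{\max}$, and denote the earliest and latest target times by
\[
s=t_a+\tau_{\min},\qquad T=t_a+\tau_{\max}.
\]
We assume $s\ge1$.

\begin{definition}\label{def:leo}
An \emph{$\eps$-accurate LEO of dimension $k$} consists of a continuous encoder $\cE:S_{t_a}\cX\to\RR^k$, a propagator $\cP(\cdot,\tau,\zeta):\RR^k\to\RR^k$ and a decoder $\cD:\RR^k\to H$ such that
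\[
\big\|\cD\circ\cP(\cE(u,\zeta),\tau,\zeta)-\frakF_\tau(u,\zeta)\big\|\le\eps
\]
for all $(u,\zeta)\in S_{t_a}\cX$ and all $\tau\in[\tau_{\min},\tau_{\max}]$.
\end{definition}

Recurrent latent models and latent ODEs are special cases. When $\tau_{\min}=0$, the anchor state itself must be recoverable from its code. The encoder may depend on $\zeta$; Section~\ref{sec:case} examines what happens when it does not.

\subsection{Encoder--propagator--decoder factorization without a manifold}

The latent dimension is governed by
\[
\Phi(\eps,s,T)=\left(\frac{\log(1/\eps)}{s}\right)^{d/2}+\log\frac{2T}{s}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $\eps\in(0,\frac14]$ there is an $\eps$-accurate LEO of dimension
\[
k\le C\,\Phi(\eps,s,T).
\]
Its encoder is $1$-Lipschitz and its propagator is jointly continuous. The Lipschitz constants of $\cP(\cdot,\tau,\zeta)$ and $\cD$ are at most $\eps^{-C}e^{C(t_a+\tau)}$ and $\eps^{-C}e^{Cs}$, respectively.
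\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. The costs of accuracy and of the horizon add, and the horizon enters only through the ratio $T/s$. The sensitivity of the model at horizon $\tau$ is at most exponential in $\tau$, like that of the PDE, and is independent of $\tau_{\max}$. For the 2D Navier--Stokes equations with $s=1$, the bound is $k\le C\log(T/\eps)$.

\subsection{Optimality of the latent dimension}

Let $\mathbb T^d=(\RR/2\pi\mathbb Z)^d$. On every torus we use the $L^2$ norm of the normalized volume.

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$ there are $F_0,F_1\in C_c^\infty(\mathbb T\times\RR^7;\RR^7)$ with the following property. The autonomous system
\begin{equation}
\partial_tu=\Delta u-u+\partial_{x_1}\big[F_1(x_1,u)\big]+F_0(x_1,u),\qquad x\in\mathbb T^d,
\label{eq:rda}
\end{equation}
has a compact absorbing set $\cX\subset L^2(\mathbb T^d;\RR^7)$ that satisfies Assumption~\ref{ass}, and for $\eps\in(0,\frac14]$ every $\eps$-accurate LEO has dimension
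\[
k\ge c\,\Phi(\eps,s,T).
\]
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. In this system a band of unstable wavenumbers drifts upward like $\log t$. The $n$th Fourier mode first decays and then grows to order one at a time of order $e^n$. Its amplitude is independent of the amplitudes of the earlier modes, so it needs its own latent coordinate. The global attractor is nevertheless finite-dimensional, by Lemma~\ref{lem:entropy}.

\subsection{Latent consistency and oracle factorization}

The consistent LEO of \citet{rafiq} is trained with a reconstruction loss and a latent-consistency loss. We measure both uniformly, for a unit time step. Lipschitz bounds are needed because the consistency defect could otherwise be reduced by rescaling latent coordinates.

\begin{definition}
Let $\Lambda\ge2$. An \emph{$(\eps,\eta,\Lambda)$-consistent model of dimension $k$} consists of a continuous map $\cE:\cX\to\RR^k$ and $\Lambda$-Lipschitz maps $\cP(\cdot,\zeta):\RR^k\to\RR^k$ and $\cD:\RR^k\to H$ such that, for all $w=(u,\zeta)\in\cX$,
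\[
\|\cD(\cE(w))-u\|\le\eps,\qquad |\cP(\cE(w),\zeta)-\cE(S_1w)|\le\eta.
\]
\end{definition}

\begin{theorem}\label{thm:con}
\textup{(a)} Suppose that Assumption~\ref{ass} holds and that $S_1$ is injective on $\cX$. For every $\eps>0$ there is a constant $C_\eps$ such that, for every $\eta\in(0,e^{-e}]$, there is an $(\eps,\eta,C_\eps)$-consistent model of dimension
\[
k\le C_\eps\log\log(1/\eta).
\]
\textup{(b)} For the system of Theorem~\ref{thm:lower}, $S_1$ is injective, and every $(\eps,\eta,\Lambda)$-consistent model of dimension $k$ satisfies
\begin{equation}
\eps+\eta\,\Lambda^{e^{k+2}}\ge c.
\label{eq:tradeoff}
\end{equation}
If $\eta=0$, then $\eps\ge c$ holds without any regularity assumption on $\cP$ or $\cD$.
\end{theorem}

Theorem~\ref{thm:con} is proved in Appendix~\ref{app:con}. Injectivity of $S_1$ is backward uniqueness, which also holds for the 2D Navier--Stokes equations \citep{bardos}. For small fixed $\eps$ and fixed $\Lambda$, inequality \eqref{eq:tradeoff} gives $k\ge\log\log(1/\eta)-C_\Lambda$, so the two parts match. Thus the exact oracle factorization does not extend beyond the manifold hypothesis in general, but it can be approached with very few coordinates.

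Taking $\eta=\eps C_\eps^{-T-1}$ in part (a) gives a recurrent model with $O(\log T)$ coordinates whose rollout error is at most $2\eps$ for $T$ steps. At fixed accuracy, recurrent and single-shot models therefore have the same worst-case order of latent dimension. Unlike in Theorem~\ref{thm:upper}, we obtain no quantitative modulus of continuity for the encoder in part (a).

\section{Case study on the 2D Navier--Stokes equations}
\label{sec:case}

In the architecture of \citet{rafiq}, the parameters enter the propagator and the encoder sees only the state. We call such an encoder \emph{parameter-blind}. \citet{mikus} report empirical gains from also injecting the parameters into the encoder and decoder. We show that the choice of encoder input can change the order of the latent dimension.

Fix $\alpha\in(\frac12,1)$ and consider Kolmogorov flow,
\begin{equation}
\partial_tu+R\,(u\cdot\nabla)u+\nabla p=\Delta u+\bar u,\qquad \nabla\cdot u=0,\qquad \bar u=(\sin x_2,0),
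\label{eq:ns}
\end{equation}
on the periodic domain $[0,2\pi/\alpha]\times[0,2\pi]$. The parameter is the Reynolds number $R$. The laminar flow $\bar u$ is steady for every $R$, and its linearization has an eigenvalue with positive real part for all sufficiently large $R$ \citep{ms}. Let $Z=[R_-,R_+]$, with $0<R_-<R_+$, be any interval on which such an eigenvalue exists.

Let $H$ be the space of mean-zero divergence-free $L^2$ fields, and let $V=H\cap H^1$ with norm $\|u\|_V=\|\operatorname{curl}u\|$. We take
\[
\cX=\mathcal B\times Z,\qquad \mathcal B=\{u\in V:\|u\|_V\le2\alpha^{-2}\|\bar u\|_V\}.
\]

\begin{theorem}\label{thm:blind}
Let $t_a=0$, $\tau_{\min}=1$ and $\tau_{\max}=T$. There are $\eps_0>0$ and $T_0$ such that the following hold for \eqref{eq:ns}.

\textup{(a)} For $\eps\le\eps_0$ there is an $\eps$-accurate LEO of dimension $k\le C\log(T/\eps)$.

\textup{(b)} For $T\ge T_0$, every $\eps_0$-accurate LEO with a parameter-blind encoder has dimension
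\[
k\ge c\,T/\log T.
\]

\textup{(c)} Every $(\eps,\eta,\Lambda)$-consistent model of dimension $k\ge2$ with a parameter-blind encoder satisfies $\eps+\eta\Lambda^{Ck\log k}\ge c$.
\end{theorem}

Theorem~\ref{thm:blind} is proved in Appendix~\ref{app:blind}. The stable manifold of $\bar u$ turns through infinitely many independent directions as $R$ varies, and a blind encoder must locate the state relative to all of these manifolds at once. The interval $Z$ may be arbitrarily short, and no chaotic motion is needed. The lower bound covers projections onto any basis shared across Reynolds numbers, as well as nonlinear autoencoders. It uses the fact that anchor states and parameters vary independently. It does not apply to data sets in which the state determines the parameter.

\section{Conclusion}

For dissipative parabolic PDEs, forecasting from arbitrary anchor states costs a bounded number of latent coordinates for each doubling of the horizon, and this rate is optimal in the class. Approximate consistency can be imposed at the same order of cost, while exact consistency can be impossible. For Kolmogorov flow, withholding the Reynolds number from the encoder makes the cost at least nearly linear in the horizon.

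The results concern uniform error and latent dimension. They do not bound network size, and our encoders are defined using the evolution operator itself. We do not know whether the logarithmic lower bound holds for the Navier--Stokes equations at a fixed Reynolds number, or whether the encoder in Theorem~\ref{thm:con}(a) can be chosen uniformly Lipschitz.

\appendix

\section{Theoretical guarantees}

\subsection{Preliminary results and notation}
\label{app:pre}

We use two classical theorems. By \emph{Kirszbraun's theorem}, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant. By the \emph{Borsuk--Ulam theorem}, if $k<n$, then a continuous map from the unit sphere of any norm on $\RR^n$ to $\RR^k$ takes the same value at two antipodal points. Its use for lower bounds on continuous encoders follows \citet{devore}.

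\begin{lemma}\label{lem:pde}
Let $A$ be positive and self-adjoint with compact inverse, and suppose that it has at most $C\lambda^{d/2}$ eigenvalues in $(0,\lambda]$. Let $\cX$ be compact and forward invariant for the mild solutions of \eqref{eq:pde}. If
\[
\|A^{-\theta}(f(w)-f(w'))\|\le C\|w-w'\|\qquad(w,w'\in\cX)
\]
for some $\theta\in[0,1)$, then Assumption~\ref{ass} holds.
\end{lemma}

\begin{proof}
Duhamel's formula and the bound $\|A^\theta e^{-tA}\|\le t^{-\theta}$ give
\[
\|\frakF_h(w)-\frakF_h(w')-e^{-hA}(u-u')\|\le Ch^{1-\theta}\sup_{t\le h}\|S_tw-S_tw'\|.
\]
For small $h_0$ and $h\le h_0$, it follows that the supremum is at most $2\|w-w'\|$. Let $Q_h$ project onto the parameter directions and the eigenvectors with eigenvalue at most $2/h$. The complementary part of $S_hw-S_hw'$ has norm at most $(e^{-2}+2Ch^{1-\theta})\|w-w'\|$. The factor is at most $\frac14$ for small $h_0$.
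\end{proof}

From now on Assumption~\ref{ass} is in force. It implies that $S_t$ is $e^{C(1+t)}$-Lipschitz on $\cX$. Let $N(Y,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $Y$. The next lemma is the covering argument behind exponential attractors \citep{efnt}, with the time step adapted to the resolution.

\begin{lemma}\label{lem:entropy}
For $1\le t\le\ell$, we have $\log N(S_t\cX,e^{-\ell})\le C\ell\,(\ell/t)^{d/2}$.
\end{lemma}

\begin{proof}
Let $U\subset\cX$ have diameter at most $\delta$, and let $r=\operatorname{rank}Q_h$. The set $Q_hS_hU$ lies in an $r$-dimensional ball of radius $L\delta$, which is covered by $(1+16L)^r$ balls of radius $\delta/8$. Hence $S_hU$ is the union of at most $(1+16L)^r$ subsets of $\cX$, each of diameter at most $\delta/4+\delta/4=\delta/2$.

Starting from $\cX$, repeat this $n=\lceil C_1\ell\rceil$ times with $h=t/n$. For large $C_1$ we have $h\le h_0$ and $2^{-n}\operatorname{diam}\cX\le e^{-\ell}$. The logarithm of the number of sets is at most $nL(n/t)^{d/2}\log(1+16L)$.
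\end{proof}

The next lemma combines random projection, as in \citet{hunt}, with Lipschitz extension from a net, as in \citet{cohen}.

\begin{lemma}\label{lem:code}
There is a constant $\bar\ell$ with the following property. For $t\ge1$ and $\ell\ge\max(t,\bar\ell)$, there is a $1$-Lipschitz map $\Psi:S_t\cX\to\RR^m$ with $m\le C(\ell/t)^{d/2}$ such that every $K$-Lipschitz map $g$ from $S_t\cX$ to a Hilbert space satisfies
\[
\sup_{S_t\cX}\|\widehat g\circ\Psi-g\|\le2Ke^{-\ell}
\]
for some $Ke^{2\ell}$-Lipschitz map $\widehat g$ on $\RR^m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:entropy}, there are an $e^{-3\ell}$-net $\cN\subset S_t\cX$ and an integer $m\le C(\ell/t)^{d/2}$ with $|\cN|^2\le e^{m\ell}/4$. Let $G:\operatorname{span}\cN\to\RR^m$ have independent standard Gaussian entries in orthonormal bases. For a unit vector $v$,
\[
\mathbb P(|Gv|\le e^{-\ell})\le e^{-m\ell},\qquad
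\mathbb P(|Gv|^2\ge8m\ell)\le2^{m/2}e^{-2m\ell}\le e^{-m\ell}.
\]
The first bound holds because the standard Gaussian density is less than $\frac12$. The second follows from $\mathbb E\,e^{|Gv|^2/4}=2^{m/2}$. By a union bound, some $G$ avoids both events for all normalized differences of distinct points of $\cN$.

Choose $\bar\ell$ so that $\sqrt{8m\ell}\le e^\ell$, and put $\Psi=G/\sqrt{8m\ell}$ on $\cN$. Then
\[
e^{-2\ell}\|w-w'\|\le|\Psi(w)-\Psi(w')|\le\|w-w'\|\qquad(w,w'\in\cN).
\]
Define $\widehat g(\Psi(w))=g(w)$ for $w\in\cN$, and extend $\Psi$ and $\widehat g$ by Kirszbraun's theorem. Comparison with a nearest point of $\cN$ bounds the error by $(Ke^{2\ell}+K)e^{-3\ell}\le 2Ke^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\pt{Decoder.}
Every target lies in $S_s\cX$. Let $\Psi_*$ be the map of Lemma~\ref{lem:code} for $t=s$ and $\ell_*=\bar\ell+s+\log(8/\eps)$. Applying the lemma to $g(u,\zeta)=u$ gives an $e^{2\ell_*}$-Lipschitz map $\cD$ with
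\begin{equation}
\|\cD(\Psi_*(u,\zeta))-u\|\le\eps/4\qquad\text{on }S_s\cX.
\label{eq:dec}
\end{equation}
The dimension of this code is at most $C\Phi$. Put $\delta=\eps e^{-2\ell_*}/4$.

\pt{Encoder.}
For $0\le j\le J=\lfloor\log_2(T/s)\rfloor$, put
\[
t_j=2^js,\qquad \ell_j=C_2\big(t_j+\log(1/\eps)\big),
\]
where $C_2$ is a large constant. Let $\Psi_j$ be the map of Lemma~\ref{lem:code} for $(t_j,\ell_j)$. For $w\in S_{t_a}\cX$ define
\[
\cE(w)=\big(e^{-C_3t_j}\,\Psi_j(S_{t_j-t_a}w)\big)_{j=0}^J.
\]
Since $t_j\ge2^j$, we can choose $C_3$ so that block $j$ is $2^{-j-1}$-Lipschitz. Then $\cE$ is $1$-Lipschitz. Its dimension is at most
\[
C\sum_{j=0}^J\left(1+\frac{\log(1/\eps)}{2^js}\right)^{d/2}\le C\,\Phi(\eps,s,T).
\]
We pad $\cE$ or $\Psi_*$ with zeros so that both take values in the same $\RR^k$.

\pt{Latent propagator.}
Given $\tau$, put $t=t_a+\tau$ and choose $j\le J$ with $t_j\le t<2t_j$. The map $g=\Psi_*\circ S_{t-t_j}$ is $e^{Ct_j}$-Lipschitz on $S_{t_j}\cX$, with $C$ independent of $C_2$. Let $\widehat g$ be given by Lemma~\ref{lem:code} for $\Psi_j$. Put $P_\tau(z)=\widehat g(e^{C_3t_j}z_j)$, where $z_j$ is block $j$ of $z$. For large $C_2$,
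\[
|P_\tau(\cE(w))-\Psi_*(S_\tau w)|\le2e^{Ct_j-\ell_j}\le\delta.
\]
The Lipschitz constant of $P_\tau$ is at most $e^{(C+C_3)t_j+2\ell_j}\le\eps^{-C}e^{Ct}$.

To obtain continuity in $\tau$, choose a grid in $[\tau_{\min},\tau_{\max}]$ of mesh at most one, so fine that $\sup_{w\in\cX}\|S_\tau w-S_{\tau'}w\|\le\delta$ whenever $\tau,\tau'$ lie in the same grid interval. This is possible by compactness. Define $\cP(z,\tau,\zeta)$ by linear interpolation of $P_\tau(z)$ between grid points. The Lipschitz bound keeps its form, and
\[
|\cP(\cE(w),\tau,\zeta)-\Psi_*(S_\tau w)|\le2\delta.
\]
By \eqref{eq:dec}, the forecast error is at most $2\delta e^{2\ell_*}+\eps/4\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\pt{Construction of the system.}
Let $\Sigma=\operatorname{diag}(1,-1)$. We start from the linear equation
\begin{equation}
\partial_t\psi=(\partial_1-\ii a(t)\Sigma)^2\psi+\sum_{j=2}^d\partial_j^2\psi+4\psi,\qquad \psi(x,t)\in\mathbb C^2.
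\label{eq:flux}
\end{equation}
Its coefficients are unbounded when $a(t)\to\infty$, but a unitary change of variables makes them periodic in $a$. The use of two components to shift Fourier modes with bounded coefficients is adapted from \citet{kz}, who used such shifts to produce super-exponential decay.

\textbf{Step 1. A change of variables.}
Let $O(a)$, $0\le a\le1$, be a smooth path of plane rotations that equals the identity near $a=0$ and the rotation by $\pi/2$ near $a=1$. Put
\[
G(a,x_1)=\operatorname{diag}(e^{-\ii x_1},1)\,O(a)\operatorname{diag}(e^{\ii x_1},1)\,O(a)^{-1}.
\]
Then $G=I$ near $a=0$ and $G=e^{-\ii x_1\Sigma}$ near $a=1$. The rule $G(a+1,x_1)=G(a,x_1)e^{-\ii x_1\Sigma}$ therefore extends $G$ to a smooth unitary function on $\RR\times\mathbb T$. Define matrix functions $\Gamma$ and $\Theta$ by
\[
\partial_1+\Gamma=G\circ(\partial_1-\ii a\Sigma)\circ G^{-1},\qquad \Theta=(\partial_aG)G^{-1}.
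\]
Both are $1$-periodic in $a$. For $\Gamma$ this follows from
\[
e^{-\ii x_1\Sigma}\circ(\partial_1-\ii(a+1)\Sigma)\circ e^{\ii x_1\Sigma}=\partial_1-\ii a\Sigma,
\]
and for $\Theta$ it is immediate. Let $\Gamma'$ denote the partial derivative of $\Gamma(a,x_1)$ in $x_1$. Then $\psi$ solves \eqref{eq:flux} if and only if $v=G(a(t),x_1)\psi$ solves
\begin{equation}
\partial_tv=\Delta v+2\partial_1(\Gamma v)+(\Gamma^2-\Gamma'+4+r\Theta)v
\label{eq:v}
\end{equation}
with $r=\dot a$. Moreover, $|v|=|\psi|$ pointwise.

\textbf{Step 2. An autonomous system.}
Let $u=(y,r,v)\in\mathbb C\times\RR\times\mathbb C^2=\RR^7$. Couple \eqref{eq:v}, with coefficients evaluated at $a=\arg y/(2\pi)$, to
\[
\partial_ty=\Delta y+2\pi\ii ry,\qquad \partial_tr=\Delta r-r^2.
\]
For $y\ne0$ this system has the form \eqref{eq:rda}. Multiply the resulting $F_0$ and $F_1$ by a smooth cutoff that has compact support in $\{y\ne0\}$ and equals one near $\{|y|=1,\ 0\le r\le1,\ |v|\le1\}$. This defines our system.

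If $a(t)\equiv0$ or $a(t)=\log(1+t)$, then $\ddot a=-\dot a^2$ and $0\le\dot a\le1$. For either choice, every smooth solution of \eqref{eq:flux} with $|\psi|\le1$ gives a solution
\begin{equation}
u=(e^{2\pi\ii a},\ \dot a,\ G\psi)
\label{eq:lift}
\end{equation}
of \eqref{eq:rda}.

\textbf{Step 3. The absorbing set.}
Let $A=1-\Delta$. The nonlinearity of \eqref{eq:rda} is bounded and globally Lipschitz from $L^2$ to $H^{-1}$. Mild solutions are therefore unique and global, and Duhamel's formula gives
\[
\|u(t)\|_{H^{1/2}}\le\|e^{-tA}u(0)\|_{H^{1/2}}+C.
\]
Let $\cX$ be the $L^2$-closure of the forward orbit of a large ball in $H^{1/2}$. This set is compact and forward invariant, and it absorbs bounded subsets of $L^2$. Lemma~\ref{lem:pde} applies with $\theta=\frac12$. All initial states used below are bounded in $H^1$ by a constant independent of $\eps,s,T$, and we take the ball large enough to contain them.

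\pt{The cost of the horizon.}
Take $a(t)=\log(1+t)$. Define
\[
\varphi(b)=2-e^b(2-2b-b^2),\qquad g_n(t)=\exp\big(-e^n\varphi(a(t)-n)\big)\quad(n\ge2).
\]
Since $\varphi'(b)=e^bb(b+4)$ and $\dot a=e^{-a}$, we have
\[
\dot g_n=\big(4-(n-2-a)^2\big)g_n.
\]
Thus, for a finite set $I\subset\{2,3,\dots\}$ and $q\in\RR^I$, the function
\[
\psi_q=\Big(\sum_{n\in I}q_n\,g_n(t)\,e^{\ii(n-2)x_1},\ 0\Big)
\]
solves \eqref{eq:flux}.

We have $\varphi(-\infty)=2$, $\varphi(-1)=2-3/e$, $\varphi(0)=0$ and $\varphi(1)=2+e$. The sign of $\varphi'$ now shows that $\varphi\ge0$ everywhere and $\varphi\ge\frac12$ outside $(-1,1)$. At any time, at most two integers satisfy $|a-n|<1$. Hence
\[
\sum_{n\ge2}g_n(t)\le2+\sum_{n\ge2}\exp(-e^n/2)\le3.
\]
If $\max_n|q_n|=\frac13$, then $|\psi_q|\le1$ at all times, and \eqref{eq:lift} gives a solution $u_q$. Its initial state is uniformly bounded in $H^1$ because $g_n(0)\le\exp(-e^n/2)$.

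Suppose that $k<|I|$. By the Borsuk--Ulam theorem, some $q$ with $\max_n|q_n|=\frac13$ satisfies $\cE(u_q(t_a))=\cE(u_{-q}(t_a))$. Choose $n\in I$ with $|q_n|=\frac13$. Since $g_n(e^n-1)=1$, orthogonality of the Fourier modes gives
\begin{equation}
\|u_q(t)-u_{-q}(t)\|\ge\tfrac23\qquad\text{at }t=e^n-1.
\label{eq:sep}
\end{equation}
Take $I=\{n\ge2:e^n-1\in[s,T]\}$. The two solutions have the same forecast at this time, so \eqref{eq:sep} contradicts $\eps\le\frac14$. Therefore
\begin{equation}
k\ge|I|\ge\log\frac{1+T}{1+s}-2\ge\log\frac Ts-3.
\label{eq:low1}
\end{equation}

\pt{The cost of accuracy.}
Take $a\equiv0$, so that \eqref{eq:flux} becomes $\partial_t\psi=\Delta\psi+4\psi$. For an integer $K\ge1$, consider the initial data
\[
\psi(0)=\Big(\sum_{n\in\{2,\dots,K+1\}^d}q_ne^{\ii n\cdot x},\ 0\Big),\qquad q_n\in\RR,\quad\sum_n|q_n|=\frac1K.
\]
They are uniformly bounded in $H^1$. None of their modes grows, so $|\psi|\le1$ at all times. Moreover,
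\[
\|\psi(s)\|\ge K^{-1-d}e^{-d(K+1)^2s}\ge e^{-C_4K^2s}.
\]
The same antipodal argument, applied at the target time $s$, yields
\begin{equation}
k\ge K^d\qquad\text{whenever}\quad C_4K^2s<\log(1/\eps).
\label{eq:low2}
\end{equation}
Finally, $k\ge1$ because the equilibria $(\pm1,0,0)$ are at distance $2$. Together with \eqref{eq:low1} and \eqref{eq:low2}, this gives $k\ge c\,\Phi(\eps,s,T)$. \qed

\subsection{Proof of Theorem~\ref{thm:con}}
\label{app:con}

Write $S=S_1$ and $Y_n=S^n\cX$. For part (a) we store a quantized future trajectory in the digits of one real number, a device familiar from \citet{ss}. Quantization is discontinuous, so we use several quantizers and give zero weight to any that meets a discontinuity. Placing the discontinuities in general position along orbits is in the spirit of \citet{lind}. We show that logarithmically many quantizers suffice, and that their weights can be propagated as well.

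\pt{Reduction to one observable.}
By compactness, finitely many orthonormal coordinates approximate every state in $\cX$ to within $\eps/2$. It suffices to build a sufficiently accurate model for each coordinate and run these models in parallel. After rescaling and translating a coordinate, we need the following statement, in which constants may depend on $g$.

\begin{quote}
Let $g:\cX\to[0,\infty)$ be Lipschitz. For every large integer $T$ there are $k\le C\log T$, a continuous map $E:\cX\to\RR^k$ and $C$-Lipschitz maps $P,D$ with
\begin{equation}
|D\circ E-g|\le1,\qquad |P\circ E-E\circ S|\le Ce^{-T}\log T.
\label{eq:goal}
\end{equation}
\end{quote}
Part (a) follows by taking $T=\lceil2\log(1/\eta)+C\rceil$.

\pt{Construction of a consistent model.}

\textbf{Step 1. Walls in general position.}
Choose $\theta_1,\dots,\theta_M$ independently and uniformly in $[0,1)$, and define the \emph{walls}
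\[
W_j=\{w\in\cX:g(w)+\theta_j\in\mathbb Z\}.
\]
They are closed and almost surely pairwise disjoint. We claim that there is a constant integer $m$ such that, for large $M$, the following holds with positive probability:
\begin{equation}
\begin{gathered}
\text{for all integers $n\ge M/4$ and all $w\in Y_n$,}\\
\text{the points $w,Sw,\dots,S^nw$ meet fewer than $m$ walls.}
\end{gathered}
\label{eq:walls}
\end{equation}

By Lemma~\ref{lem:entropy} with $\ell=Cn$, the set $Y_n$ is the union of at most $e^{C_5n}$ pieces on each of which all the functions $g\circ S^t$, $0\le t\le n$, oscillate by at most $e^{-2n}$. A given piece meets $W_j$ by time $n$ with probability at most $(n+1)e^{-2n}\le e^{-n}$. These events are independent for different $j$. Thus \eqref{eq:walls} fails with probability at most
\[
\sum_{n\ge M/4}e^{C_5n}M^me^{-mn}\le\sum_{n\ge M/4}(4n)^me^{-(m-C_5)n}.
\]
For $m=\lceil C_5\rceil+1$ and large $M$, this is less than one. Fix shifts with disjoint walls that satisfy \eqref{eq:walls}.

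The first $n_0=\lceil M/4\rceil$ points of any orbit meet at most $n_0$ walls. By \eqref{eq:walls}, each time interval $[2^in_0,2^{i+1}n_0]$ contributes fewer than $m$ more. Taking $M=\lceil C\log T\rceil$ with $C$ large, we obtain $m\le M/2$ and
\begin{equation}
\text{for all $w\in\cX$, the points $w,\dots,S^{5T}w$ meet at most $M/2$ walls.}
\label{eq:half}
\end{equation}

\textbf{Step 2. A continuous countdown.}
Let $N=\lceil e^T\rceil$ and $Y=Y_{N+T}$. The set of $w\in\cX$ for which $w,\dots,S^{N+T}w$ meet at least $m$ walls is closed. By \eqref{eq:walls} it is disjoint from the compact set $Y$, so it misses the open $\delta$-neighborhood of $Y$ for some $\delta>0$. Put
\[
\mathcal V(w)=\max_{t\ge0}2^t\operatorname{dist}(S^tw,Y),\qquad
\chi=\min\{1,(2\mathcal V/\delta-1)_+\},\qquad
r=\sum_{t\ge0}\chi\circ S^t.
\]
All terms with $t\ge N+T$ vanish, so these functions are continuous. Since $\mathcal V\circ S\le\mathcal V/2$, the inequality $\chi(w)<1$ implies $\chi(S^tw)=0$ for all $t\ge1$. Hence
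\[
r\circ S=(r-1)_+.
\]
If $r(w)=0$, then $\operatorname{dist}(w,Y)<\delta$, and so
\begin{equation}
\text{the points $w,\dots,S^{N+T}w$ meet fewer than $M/2$ walls.}
\label{eq:deep}
\end{equation}

\textbf{Step 3. Almost invariant weights.}
For $1\le j\le M$ and integers $l\ge0$, define the compact sets
\[
B_j=\bigcup_{t=0}^T(S^t)^{-1}(W_j),\qquad B_{j,l}=B_j\cap\{|r-2lT|\le2T\}.
\]
For fixed $l$, no orbit segment $w,\dots,S^Nw$ meets all $M$ sets $B_{j,l}$. To see this, we may assume that the segment starts in $\{|r-2lT|\le2T\}$. If $l\ge2$, it has left this set permanently after $4T+1$ steps. The orbit would then meet every wall by time $5T$, contrary to \eqref{eq:half}. If $l\le1$, then $r(S^{4T}w)=0$. By \eqref{eq:half} for $w$ and \eqref{eq:deep} for $S^{4T}w$, fewer than $M$ walls are met by time $N+T$.

It follows that the compact sets $K_{j,l}=\bigcup_{t=0}^NS^tB_{j,l}$, $1\le j\le M$, have empty intersection. Indeed, suppose that the points $S^{t_j}w_j$ all coincide, with $w_j\in B_{j,l}$ and $t_j\le N$, and that $t_1$, say, is the largest of these times. Injectivity gives $w_j=S^{t_1-t_j}w_1$, so one orbit segment meets every $B_{j,l}$.

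Choose a continuous partition of unity $(\rho_{j,l})_{j=1}^M$ on $\cX$ with $\rho_{j,l}=0$ on $K_{j,l}$, and put $\mu_{j,l}=N^{-1}\sum_{t=0}^{N-1}\rho_{j,l}\circ S^t$. Then
\begin{equation}
\sum_j\mu_{j,l}=1,\qquad \mu_{j,l}=0\text{ on }B_{j,l},\qquad
\sum_j|\mu_{j,l}\circ S-\mu_{j,l}|\le\frac2N\le2e^{-T}.
\label{eq:weights}
\end{equation}

\textbf{Step 4. Switching between weights.}
Fix a smooth $4$-periodic function $\beta:\RR\to[0,1]$ with $\beta=0$ on $[-1,1]$ and $\beta(2)=1$. For $\nu\in\{0,1\}$, put $A_\nu(r)=\exp(-T\beta(r/T-2\nu))$. Given $w$, let $l\equiv\nu\pmod2$ be the integer with $-2T\le r(w)-2lT<2T$, and define
\[
a_{j,\nu}(w)=\big(A_\nu(r(w))-e^{-T}\big)\,\mu_{j,l}(w).
\]
The first factor vanishes where $l$ changes. Thus $a_{j,\nu}$ is continuous and nonnegative, and it vanishes on $B_j$. At least one of $A_0,A_1$ equals one at each $r$, so
\begin{equation}
\tfrac12\le\sum_{j,\nu}a_{j,\nu}\le2.
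\label{eq:mass}
\end{equation}

We record the countdown as $o(w)=(2^{-r},e^{\ii\pi r/(2T)})\in\RR^3$, where $r=r(w)$. The decrement $\kappa=\min(r,1)$ is a Lipschitz function of $2^{-r}$. Therefore both
\[
o(Sw)=\big(\min(2\cdot2^{-r},1),\ e^{\ii\pi r/(2T)}e^{-\ii\pi\kappa/(2T)}\big)
\]
and
\[
\lambda_\nu(w):=\frac{A_\nu(r(Sw))}{A_\nu(r(w))}=\exp\int_0^\kappa\beta'\Big(\frac{r-t}T-2\nu\Big)\,dt
\]
are bounded Lipschitz functions of $o(w)$, with bounds independent of $T$. We also have
\begin{equation}
\sum_j|a_{j,\nu}(Sw)-\lambda_\nu(w)a_{j,\nu}(w)|\le Ce^{-T}.
\label{eq:amp}
\end{equation}
If $w$ and $Sw$ have the same $l$, this follows from \eqref{eq:weights}. Otherwise $r(w)$ and $r(Sw)$ are within one of a point at which $A_\nu=e^{-T}$. Both values of $A_\nu$ are then at most $Ce^{-T}$, which again gives \eqref{eq:amp}.

\textbf{Step 5. Encoder, propagator and decoder.}
The quantizers $q_j=\lfloor g+\theta_j\rfloor$ satisfy $|q_j-g|\le1$ and take values in a fixed set $\{0,\dots,Q\}$. Put $b=2Q+4$. Let $\mathcal C\subset[0,1]$ be the set of sums $\sum_{t\ge0}2n_tb^{-t-1}$ with $n_t\in\{0,\dots,Q\}$. Sums with different $n_0$ differ by at least $1/b$. Hence the first digit $\mathsf d(z)=n_0$ and the shift $\mathsf s(z)=bz-2\mathsf d(z)$ are Lipschitz on $\mathcal C$. Define
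\[
z_j(w)=\sum_{t=0}^T2q_j(S^tw)\,b^{-t-1}.
\]
This function is locally constant outside $B_j$, and
\begin{equation}
\mathsf d(z_j(w))=q_j(w),\qquad |z_j(Sw)-\mathsf s(z_j(w))|\le e^{-T}.
\label{eq:tape}
\end{equation}
Since $a_{j,\nu}$ vanishes on $B_j$, the encoder
\[
E=\big(o,\ (a_{j,\nu},\,a_{j,\nu}z_j)_{j,\nu}\big):\cX\to\RR^{3+4M}
\]
is continuous. On $E(\cX)$, let $P$ update $o$ as in Step 4 and replace each pair $(a_{j,\nu},a_{j,\nu}z_j)$ by $\lambda_\nu\,(a_{j,\nu},a_{j,\nu}\mathsf s(z_j))$. Let
\[
D=\frac{\sum_{j,\nu}a_{j,\nu}\,\mathsf d(z_j)}{\sum_{j,\nu}a_{j,\nu}}.
\]

For $a,a'\ge0$ and $z,z'\in\mathcal C$, we have $a|z-z'|\le|az-a'z'|+|a-a'|$. Thus $a\,\mathsf s(z)$ and $a\,\mathsf d(z)$ are well-defined Lipschitz functions of $(a,az)$. By \eqref{eq:mass}, $P$ is $C$-Lipschitz and $D$ is $C\sqrt M$-Lipschitz on $E(\cX)$. Extend both by Kirszbraun's theorem. From \eqref{eq:amp} and \eqref{eq:tape},
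\[
|D\circ E-g|\le1,\qquad|P\circ E-E\circ S|\le Ce^{-T}.
\]
Finally, multiply all latent coordinates by $\sqrt M$. This leaves the Lipschitz constant of $P$ unchanged, makes $D$ $C$-Lipschitz, and multiplies the defect by $\sqrt M$. We obtain \eqref{eq:goal}, which proves part (a).

\pt{The lower bound.}
Solutions of \eqref{eq:rda} are smooth for $t>0$ by parabolic regularity. On each interval $[t_0,1]$ with $t_0>0$, the difference $\omega$ of two solutions therefore satisfies $\|\partial_t\omega-\Delta\omega\|\le C_{t_0}\|\omega\|_{H^1}$. Such a function vanishes on $[t_0,1]$ if it vanishes at $t=1$ \citep{bardos}. Letting $t_0\to0$ shows that $S_1$ is injective.

Consider any $(\eps,\eta,\Lambda)$-consistent model, and let $w,w'$ have the same parameter and the same code. The numbers $d_n=|\cE(S^nw)-\cE(S^nw')|$ satisfy $d_0=0$ and $d_{n+1}\le\Lambda d_n+2\eta$. Thus $d_n\le2\eta\Lambda^n$. Decoding at time $n=\lfloor t\rfloor$ and using the Lipschitz bound for $S_{t-n}$ gives
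\begin{equation}
\|S_tw-S_tw'\|\le C\big(\eps+\eta\Lambda^{t+1}\big)\qquad(t\ge0).
\label{eq:collision}
\end{equation}
If $\eta=0$, then $d_n=0$ for all $n$, so \eqref{eq:collision} holds without regularity of $\cP$ or $\cD$.

The argument for \eqref{eq:sep}, with $t_a=0$ and $I=\{2,\dots,k+2\}$, gives two states with the same code that are at least $\frac23$ apart at some time $t\le e^{k+2}-1$. Now \eqref{eq:collision} proves \eqref{eq:tradeoff}. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

\pt{The upper bound.}
The enstrophy inequality
\[
\tfrac12\tfrac d{dt}\|u\|_V^2\le-\alpha^2\|u\|_V^2+\|\bar u\|_V\|u\|_V
\]
shows that $\mathcal B$ is forward invariant for every $R$. It is compact in $H$ and contains a $V$-neighborhood of $\bar u$. In two dimensions $L^{4/3}\subset H^{-1/2}$ and $V\subset L^4$, so
\begin{equation}
\|u\otimes v\|_{H^{-1/2}}\le C\|u\|_V\|v\|,\qquad \|(v\cdot\nabla)v\|_{H^{-1/2}}\le C\|v\|_V^2.
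\label{eq:bilinear}
\end{equation}
By the first bound, Lemma~\ref{lem:pde} applies to the Stokes operator with $\theta=\frac34$ and $d=2$. Theorem~\ref{thm:upper} gives part (a).

For the other parts we prove the following claim.
\begin{quote}
For every $k\ge2$ and every continuous $\cE:\mathcal B\to\RR^k$, there are $u_\pm\in\mathcal B$, $R\in Z$ and $\tau\in[1,Ck\log k]$ with
\begin{equation}
\cE(u_+)=\cE(u_-),\qquad\|\frakF_\tau(u_+,R)-\frakF_\tau(u_-,R)\|>2\eps_0.
\label{eq:claim}
\end{equation}
\end{quote}
An $\eps_0$-accurate LEO with a blind encoder must then satisfy $Ck\log k>T$, where we pad the code to dimension two if necessary. This gives part (b). Part (c) follows from \eqref{eq:claim} and \eqref{eq:collision}.

\pt{The spectrum of the laminar flow.}
The identity and the three-term recurrence used here are classical tools for Kolmogorov flow; see \citet{ms} for the recurrence. In terms of the vorticity $\omega$, the linearization at $\bar u$ is
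\[
\cL_R\omega=\Delta\omega-R\sin x_2\,\partial_1(1+\Delta^{-1})\omega.
\]
Suppose that $R$ is real and $\cL_R\omega=\lambda\omega$. Pair this equation with $(1+\Delta^{-1})\omega$. Since $\sin x_2\,\partial_1$ is skew-symmetric,
\[
\sum_\xi(\operatorname{Re}\lambda+|\xi|^2)(1-|\xi|^{-2})\,|\widehat\omega_\xi|^2=0,
\]
where $\xi$ ranges over the nonzero points of $\alpha\mathbb Z\times\mathbb Z$. Because $\frac12<\alpha<1$, the only wavevectors with $|\xi|<1$ are $(\pm\alpha,0)$, and the only ones with $|\xi|=1$ are $(0,\pm1)$. If $\operatorname{Re}\lambda=-(1+\alpha^2)/2$, every coefficient with $|\xi|\ne1$ is positive. Then $\omega$ is a combination of $e^{\pm\ii x_2}$, which forces $\lambda=-1$ or $\omega=0$. So no eigenvalue lies on this vertical line.

The operators $\cL_R$ are first-order perturbations of $\Delta$. They form a holomorphic family with compact resolvent, and they are uniformly sectorial for $0\le R\le R_+$. The total algebraic multiplicity of the spectrum to the right of the line is therefore independent of $R$ \citep[Chapter VII]{kato}. The same is true in each invariant subspace with fixed $\xi_1$. At $R=0$ the total multiplicity is two, with one eigenvalue in each of the subspaces $\xi_1=\pm\alpha$.

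In the basis $e^{\ii(\alpha x_1+nx_2)}$, $n\in\mathbb Z$, we have
\[
(\cL_R\omega)_n=-\kappa_n\omega_n-\rho(\gamma_{n-1}\omega_{n-1}-\gamma_{n+1}\omega_{n+1}),
\]
where $\kappa_n=\alpha^2+n^2$, $\gamma_n=1-1/\kappa_n$ and $\rho=\alpha R/2$. This matrix is real, so its one eigenvalue $\sigma$ to the right of the line is real and simple, and $\sigma>-1$. By conjugation, the subspace $\xi_1=-\alpha$ has the same eigenvalue. By the choice of $Z$ and continuity, $c\le\sigma\le C$ on $Z$.

Let $\Pi_R$ be the spectral projection for $\sigma$, which has rank two. We now let these operators act on velocity fields. The standard estimates for analytic semigroups \citep[Chapter 1]{henry} give, uniformly for $R\in Z$ and $t>0$,
\begin{equation}
\|e^{t\cL_R}v-e^{\sigma t}\Pi_Rv\|_V\le C_6\|v\|_V,\qquad
\|e^{t\cL_R}v\|_V\le C(1+t^{-3/4})e^{\sigma t}\|v\|_{H^{-1/2}}.
\label{eq:semigroup}
\end{equation}
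By continuity of $\Pi_R$ and compactness of $Z$, there is also $c_1>0$ with $\|\Pi_Rv\|\ge c_1\|\Pi_Rv\|_V$ for all $R\in Z$ and $v\in V$.

\pt{The adjoint eigenvector.}
Let $\phi\in\ell^2(\mathbb Z)$ be an eigenvector of the transposed matrix for $\sigma$. It satisfies
\begin{equation}
b_n\phi_n=\rho(\phi_{n-1}-\phi_{n+1}),\qquad b_n=(\sigma+\kappa_n)/\gamma_n.
\label{eq:rec}
\end{equation}
For real $\rho$ we may take $\phi$ real. Multiplying \eqref{eq:rec} by $\phi_n$ and summing gives $\sum_nb_n\phi_n^2=0$. Since $b_n>0$ for $n\ne0$, we have $\phi_0\ne0$, and we normalize $\phi_0=1$. By analytic perturbation of a simple eigenvalue \citep[Chapter VII]{kato}, $\sigma(\rho)$ and $\phi(\rho)\in\ell^2$ extend to bounded holomorphic functions on a convex complex neighborhood $\Omega$ of $[0,\alpha R_+/2]$.

\begin{lemma}\label{lem:indep}
For $k\ge2$ and every unit vector $q\in\RR^{k+1}$, the function $h(\rho)=\sum_{n=0}^kq_n\phi_n(\rho)$ satisfies
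\[
\max_{R\in Z}|h(\alpha R/2)|\ge k^{-Ck}.
\]
\end{lemma}

\begin{proof}
We first bound $h$ from below near $\rho=0$, and then transfer the bound to $Z$.

Since $\sigma(0)=-\alpha^2$, for small complex $\rho$ we have $b_n=n^2\gamma_n^{-1}(1+O(|\rho|))$, uniformly in $n\ge1$. In particular, $|b_n|\ge\frac12$. Put $m_n=\sup_{j\ge n}|\phi_j|$. By \eqref{eq:rec}, $m_n\le4|\rho|m_{n-1}$ for $n\ge1$. When $4|\rho|<1$, this implies $m_{n-1}=|\phi_{n-1}|$, and hence $|\phi_{n+1}|\le4|\rho||\phi_{n-1}|$. Substituting in \eqref{eq:rec} gives
\[
\phi_n=\frac{\gamma_n\rho}{n^2}\,\phi_{n-1}\,(1+O(|\rho|)).
\]
Let $\rho_k=c_2k^{-2}$, where $c_2$ is a small constant. For $|\rho|=\rho_k$ and $0\le n\le k$, we obtain
\[
\phi_n(\rho)=\beta_n\rho^n(1+O(k\rho_k)),\qquad \beta_n=\prod_{j=1}^n\frac{\gamma_j}{j^2}\ge k^{-Ck}.
\]
Put $a=\max_n|q_n|\beta_n\rho_k^n$, so that $a\ge k^{-Ck}$. By Cauchy's estimate, the polynomial $\sum_nq_n\beta_n\rho^n$ has modulus at least $a$ at some point of the circle $|\rho|=\rho_k$. On this circle it differs from $h$ by at most $C(k+1)k\rho_ka\le a/2$, provided that $c_2$ is small. Thus
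\[
\max_{|\rho|\le c_2}|h(\rho)|\ge k^{-Ck}.
\]

We may assume that the disc $|\rho|\le c_2$ lies in $\Omega$ and misses the interval $I=\frac\alpha2Z$. On $\Omega$ we have $|h|\le M_0:=\sup_\Omega\|\phi\|_{\ell^2}$. The two-constants theorem \citep[Section 4.3]{ransford} gives
\[
\max_{|\rho|\le c_2}|h|\le M_0\Big(\frac{\max_I|h|}{M_0}\Big)^{\vartheta},
\]
where $\vartheta>0$ is the minimum over the disc of the harmonic measure of $I$ in $\Omega\setminus I$. Since $M_0$ and $\vartheta$ are independent of $k$ and $q$, the lemma follows.
\end{proof}

\pt{Two states with the same code.}
For a unit vector $q\in\RR^{k+1}$, let $v_q\in V$ have vorticity $\sum_{n=0}^kq_n\cos(\alpha x_1+nx_2)$. Then $\|v_q\|_V\le1$. The functional $v\mapsto\sum_n\phi_n\omega_n$ is uniformly bounded on $V$, is unchanged by composition with $\Pi_R$, and takes the value $h(\rho)/2$ at $v_q$. By Lemma~\ref{lem:indep}, for every $q$ there is therefore an $R\in Z$ with
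\begin{equation}
\mu:=\|\Pi_Rv_q\|_V\ge\mu_k:=k^{-C_7k}.
\label{eq:mu}
\end{equation}
We are free to enlarge $C_7$.

Put $\delta=\eps_1\mu_k$, where $\eps_1$ is a small constant. The Borsuk--Ulam theorem gives a unit vector $q$ for which the states $u_\pm=\bar u\pm\delta v_q\in\mathcal B$ have the same code. Because the encoder is blind, we may choose $R$ after $q$, and we choose it to satisfy \eqref{eq:mu}.

\pt{Separation of the nonlinear solutions.}
We use the usual bootstrap for nonlinear instability; see, for example, \citet{fps}. Put $a(t)=\delta\mu e^{\sigma t}$ and define $\tau$ by $a(\tau)=\eps_1$. Since $\mu_k\le\mu\le C$, for large $C_7$ we have
\[
1\le\tau=\frac1\sigma\log\frac1{\mu\mu_k}\le Ck\log k.
\]
Let $v_\pm(t)=\frakF_t(u_\pm,R)-\bar u$. By \eqref{eq:semigroup}, the linear solutions $\pm\delta e^{t\cL_R}v_q$ have $V$-norm at most $a(t)+C_6\delta$. Suppose that $\|v_\pm\|_V\le2(a+C_6\delta)$ on $[0,t]$, where $t\le\tau$. Duhamel's formula, \eqref{eq:bilinear} and \eqref{eq:semigroup} give
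\begin{align*}
\|v_\pm(t)\mp\delta e^{t\cL_R}v_q\|_V
&\le C\int_0^t\big(1+(t-t')^{-3/4}\big)e^{\sigma(t-t')}\big(a(t')^2+\delta^2\big)\,dt'\\
&\le C\big(a(t)^2+\delta^2e^{\sigma t}\big)\le C\eps_1a(t).
\end{align*}
The last step uses $a(t)\le\eps_1$ and $\delta/\mu\le\eps_1$. The constant is independent of $k$, $\eps_1$ and $C_7$. If $C\eps_1<1$, continuity in $V$ shows that the assumed bound holds on all of $[0,\tau]$. At time $\tau$ we obtain
\[
\|v_+(\tau)-v_-(\tau)\|\ge2c_1\eps_1-C\delta-C\eps_1^2\ge c_1\eps_1,
\]
provided that $\eps_1$ is small and $C_7$ is large. This proves \eqref{eq:claim} with $\eps_0=\min(\frac14,c_1\eps_1/3)$. \qed

\end{document}
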